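# On the Optimal Rate for Mixing Densities in Discrete Exponential Families: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Zhang's (1995) theorem on mixtures of $f(x\mid\theta)=C(\theta)q(x)\theta^x$. The target is the $m$th derivative of the mixing density at an interior point, under a local Lipschitz condition of order $\alpha>m$. Suppose that $\theta$ lies in a known bounded interval and that $(x!)^\beta q(x)\ge\varepsilon^{x+1}$ for even $x$ and some $\varepsilon>0$. Then Zhang's kernel estimators converge at the rate $(\log n)^{m-\alpha}$ if $\beta=0$, and $(\log n/\log\log n)^{m-\alpha}$ if $\beta>0$. For every $q$, no estimator converges uniformly faster than $(\log n)^{m-\alpha}$, provided the smoothness class stays nonempty when its bounds are slightly reduced, as the original proof also assumes. The lower bound comes from one finite difference of a bump function and Cauchy's inequality. In the Poisson case the same argument gives the matching lower bound $(\log n/\log\log n)^{m-\alpha}$.

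*AMS subject classifications.* Primary 62G05; secondary 62G20.

*Key words and phrases.* Mixing density, kernel estimator, minimax rate, finite difference.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from

$$
f(x;g)=\int_0^{\theta^*}f(x\mid\theta)g(\theta)\,d\theta,\qquad f(x\mid\theta)=C(\theta)q(x)\theta^x,\qquad x=0,1,2,\dots. \tag{1}
$$

Here $q\ge0$ and $0<\theta^*\le\infty$ are known, $1/C(\theta)=\sum_xq(x)\theta^x$ is positive and finite on $(0,\theta^*)$, and $g$ is an unknown probability density on that interval. We wish to estimate $g^{(m)}(a)$, where $0<a<\theta^*$ and $m\ge0$ is an integer.

Fix $\alpha>m$ and write $\alpha=\alpha'+\alpha''$, with $\alpha'$ an integer and $0<\alpha''\le1$. Given positive $\delta,M,M_0$, let $\mathcal G=\mathcal G(M,M_0)$ be the class of densities such that

$$
|g^{(\alpha')}(\theta)-g^{(\alpha')}(a)|\le M|\theta-a|^{\alpha''}\ \text{ for }|\theta-a|\le\delta,\qquad \sum_{j=0}^{\alpha'}|g^{(j)}(a)|\le M_0. \tag{2}
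$$

Away from $a$, these densities need not be smooth or bounded.

The main result of Zhang (1995) consists of an upper bound for the risk over $\mathcal G$ when $\theta^*<\infty$ (his Theorem 2 and Corollary 1) and a minimax lower bound (his Theorem 3). We prove both, for the same class and the same estimators. His further results, on estimators for $\theta^*=\infty$ and on the mixing distribution function, are not considered.

In Section 2 we prove the upper bound. The division of the error into variance, truncation and smoothing terms is Zhang's. One Taylor remainder handles the truncation, so no infinite series is needed. One inequality, valid on the whole line, handles the smoothing. It replaces the reduction to globally smooth densities, the splitting of the bias integral and the resulting boundary terms.

In Section 3 we prove the lower bound, and this is the main simplification. Zhang perturbs a density by a gamma density that is multiplied by a cosine, divided by $C$, truncated and then corrected to have integral zero. Its analysis takes five estimates for gamma densities and separate arguments for small and large $x$. We use a row of disjoint bumps with alternating binomial weights. Its support, integral, smoothness and derivatives at $a$ can be read off from the definition. Its effect on (1) is a finite difference of $f(x\mid\cdot)$, which Cauchy's inequality bounds for all $x$ at once.

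Loh and Zhang (1996) extended the Fourier approach to weighted $L^p$ loss. Hengartner (1997) used orthogonal polynomials and found the optimal rate, a power of $\log n/\log\log n$, for Poisson mixtures under integrated squared error over Sobolev classes. That approach was developed further by Loh and Zhang (1997), and was extended and simplified, for integrated squared error, by Roueff and Rydén (2005). Lee and Kennedy (2026) obtain pointwise bounds for binomial mixtures from weighted blocks of Legendre polynomials.

The closest construction to ours that we know is in Fathallah (2026, Lemma 2.1), for Poisson mixtures with growing exposure and integrated loss. He also uses disjoint bumps with many vanishing moments. His weights come from an extreme point argument, and their effect is bounded through an identity for the Poisson kernel. Finite differences are a known source of lower bounds in super-resolution [see Morgenshtern and Candès (2016)], and the two-point method is due to Le Cam (1973). What we add is the observation that binomial weights and analyticity in $\theta$ suffice for the pointwise problem in every family (1). No result of these papers is used in the proofs.

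We write $P_g$ and $E_g$ for probability and expectation under (1), $\|\cdot\|_p$ for the $L^p$ norm on the line, and $k^*(t)=\int e^{itu}k(u)\,du$. The letter $A$ denotes finite constants, possibly different at each occurrence, that do not depend on $n$, $x$, $\theta$ or $g\in\mathcal G$.

## 2. Kernel estimators

In this section $\theta^*<\infty$. Let $k$ be a real, even, continuous and integrable function such that $k^*$ vanishes outside $[-1,1]$, $\int|u|^\alpha|k(u)|\,du<\infty$, and

$$
\int u^jk(u)\,du=I\{j=0\},\qquad \sup_u|u|^{\alpha+1}|k^{(j)}(u)|<\infty,\qquad 0\le j\le\alpha'. \tag{3}
$$

Every kernel allowed in Zhang's Theorem 2 has these properties. For an example, take $k^*$ real, even, smooth, supported in $[-1,1]$ and equal to 1 near 0. For all integers $s\ge0$,

$$
\|k^{(s)}\|_\infty\le\frac{\|k\|_1}{\pi(s+1)},\qquad \int|u|^\alpha|k^{(s)}(u)|\,du<\infty. \tag{4}
$$

The first bound follows from Fourier inversion. For the second, let $\chi$ be a Schwartz function with $\chi^*=1$ on $[-1,1]$. Then $k^{(s)}$ is the convolution of $k$ and $\chi^{(s)}$, both of which are integrable against $(1+|u|)^\alpha$.

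Choose $c=c_n\ge1$ and an integer $m_n\ge0$ such that $q(x)>0$ for even $x\le m_n$. For $0\le j\le m$, put

$$
L_j(\theta)=c^{j+1}k^{(j)}(c(a-\theta)),\qquad
K_j(x)=\frac{2L_j^{(x)}(0)}{x!\,q(x)}\quad\text{for even }x\le m_n, \tag{5}
$$

and let $K_j(x)=0$ for all other $x$.

Let $h(\theta)=C(|\theta|)g(|\theta|)$ for $0<|\theta|<\theta^*$, and $h=0$ elsewhere. Then $\|h\|_1\le2/q(0)$. The odd moments of $h$ vanish, and its $x$th moment is $2f(x;g)/q(x)$ for even $x\le m_n$. Hence

$$
E_gK_j(X_1)=\int Q_jh, \tag{6}
$$

where $Q_j$ is the Taylor polynomial of $L_j$ at 0 of order $m_n$. We shall see that (6) is close to $h^{(j)}(a)$. Since $g=h/C$ near $a$, Leibniz's rule leads to the estimator

$$
\hat g_n^{(m)}(a)=\sum_{j=0}^m\binom mj\Big(\frac1C\Big)^{(m-j)}(a)\,\hat h_j,\qquad \hat h_j=\frac1n\sum_{i=1}^nK_j(X_i). \tag{7}
$$

**Theorem 1.** *Let $0<a<\theta^*<\infty$, $0\le m<\alpha$ and $0<\beta_0<1/2$. Suppose that, for all large $n$, $c_n\ge1$ and*

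$$
e^{c_n}\le n^{\beta_0}q(x)\quad\text{for all even }x\le m_n, \tag{8}
$$

$$
e\theta^*c_n+\alpha\log c_n\le m_n+1. \tag{9}
$$

*Then*

$$
\sup_{g\in\mathcal G}E_g|\hat g_n^{(m)}(a)-g^{(m)}(a)|^2=O\big(c_n^{-2(\alpha-m)}\big).
$$

**Remark.** Conditions (8) and (9) are Zhang's (10) and (11), and (7) is his estimator. Indeed, for even $x\le m_n$, Fourier inversion turns (5) into

$$
K_j(x)=\frac{\cos(x\pi/2)}{\pi q(x)x!}\int t^{x+j}\cos\Big(ta+\frac{j\pi}2\Big)k^*\Big(\frac tc\Big)\,dt.
$$

This is his formula (8) with a sign corrected. The phase is printed there as $ta-j\pi/2$, but it arises from differentiating $\cos(ta)$ $j$ times.

**Proof of Theorem 1.** By Leibniz's rule and $c\ge1$, it suffices to show that $E_g|\hat h_j-h^{(j)}(a)|^2\le Ac^{2(j-\alpha)}$ for each $j\le m$. From (4),

$$
\frac{\|L_j^{(x)}\|_\infty}{x!}\le Ac^j\frac{c^{x+1}}{(x+1)!},\qquad x=0,1,\dots. \tag{10}
$$

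*Step 1. Variance.* By (10) and (8), $|K_j|\le Ac^jn^{\beta_0}$. Also $c=O(\log n)$, by (8) with $x=0$. Thus

$$
\operatorname{Var}_g\hat h_j\le Ac^{2j}n^{2\beta_0-1}\le Ac^{2(j-\alpha)}.
$$

*Step 2. Truncation.* Use Taylor's theorem, (10), the inequality $y^s/s!\le e^{ey-s}$ and (9). For $|\theta|\le\theta^*$ they give

$$
|L_j(\theta)-Q_j(\theta)|\le Ac^j\frac{(c\theta^*)^{m_n+2}}{(m_n+2)!}\le Ac^j\exp(e\theta^*c-m_n-2)\le Ac^{j-\alpha}.
$$

By (6), therefore, $|E_g\hat h_j-\int L_jh|\le Ac^{j-\alpha}$.

*Step 3. Smoothing.* Let $T$ be the Taylor polynomial of $h$ at $a$ of order $\alpha'$. Its coefficients are bounded uniformly over $\mathcal G$, by (2). We claim that

$$
|h(\theta)-T(\theta)|\le A|\theta-a|^\alpha+A|\theta-a|^{\alpha+1}h(\theta)\qquad\text{for all real }\theta. \tag{11}
$$

Put $d=\min(\delta,a,\theta^*-a)/2$. For $|\theta-a|\le d$, both $g$ and $C$ are within $A|\theta-a|^\alpha$ of their Taylor polynomials of order $\alpha'$. Multiplying the two expansions gives the same bound for $h$. For $|\theta-a|>d$, the first term on the right of (11) dominates $|T|$ and the second dominates $h$. This proves (11).

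Integration by parts and (3) give

$$
\int L_jT=\int k(u)\,T^{(j)}(a-u/c)\,du=T^{(j)}(a)=h^{(j)}(a).
$$

Integrating (11) against $|L_j|$, we conclude from (3) and (4) that

$$
\Big|\int L_jh-h^{(j)}(a)\Big|\le Ac^{j-\alpha}\Big\{\int|u|^\alpha|k^{(j)}(u)|\,du+\|h\|_1\sup_u|u|^{\alpha+1}|k^{(j)}(u)|\Big\}\le Ac^{j-\alpha}.\qquad\square
$$

**Corollary 1.** *Let $0<a<\theta^*<\infty$ and $0\le m<\alpha$. Suppose that, for some $B_0,B>0$ and $\beta\ge0$,*

$$
q(x)B_0B^x(x!)^\beta\ge1\quad\text{for all even }x\ge0. \tag{12}
$$

*Put $\ell_n=\log n$ if $\beta=0$, and $\ell_n=\log n/\log\log n$ if $\beta>0$. Take $m_n=\lfloor\gamma\ell_n\rfloor$ and $c_n=m_n/(e\theta^*+\alpha)$, with $\gamma>0$ sufficiently small. Then*

$$
\sup_{g\in\mathcal G}E_g|\hat g_n^{(m)}(a)-g^{(m)}(a)|^2=O\big(\ell_n^{-2(\alpha-m)}\big).
$$

Negative binomial families satisfy (12) with $\beta=0$, and the Poisson family satisfies it with $\beta=1$.

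**Proof of Corollary 1.** Let $n$ be large. Since $\log c_n\le c_n$, the left side of (9) is at most $m_n$. For even $x\le m_n$, (12) gives

$$
c_n-\log q(x)\le A(1+m_n)+\beta m_n\log m_n\le A(1+\gamma\log n),
$$

with $A$ independent of $\gamma\in(0,1]$. So (8) holds when $\gamma$ is small, and Theorem 1 applies. $\square$

**Remark.** By Theorem 1, the rate in Corollary 1 also holds for any pair satisfying (8) and (9) with a larger $c_n$. This covers Zhang's tuning (13). He uses the pair $\bar c(y_n)$, $\lfloor y_n\rfloor$, where

$$
\bar c(y)=\beta_0\log n+\min_{2x\le y}\log q(2x),\qquad e\theta^*\bar c(y_n)+\alpha\log\bar c(y_n)=y_n.
$$

Let $c_n,m_n$ be as in Corollary 1. If $y_n\le m_n$, then $\bar c(y_n)\ge\bar c(m_n)\ge c_n$ by (8). Otherwise $y_n>m_n\ge e\theta^*c_n+\alpha\log c_n$, and again $\bar c(y_n)\ge c_n$.

## 3. Lower bounds for the optimal rate of convergence

We now allow any family (1) and any $\theta^*\le\infty$. The minimax risk is

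$$
R_n=\inf_{\tilde g_n}\sup_{g\in\mathcal G}E_g|\tilde g_n-g^{(m)}(a)|^2,
$$

where $\tilde g_n$ ranges over all estimators based on $X_1,\dots,X_n$. We assume that

$$
\mathcal G(M',M_0')\ \text{ is nonempty for some } M'<M,\ M_0'<M_0. \tag{13}
$$

This is automatic if $M$ and $M_0$ are large. It is also automatic if $\delta<\max(a,\theta^*-a)$, since a density can then vanish on a neighborhood of $[a-\delta,a+\delta]$. Some condition is needed, because $\mathcal G$ is empty when $\alpha=\delta=\theta^*=1$ and $M+M_0<1$. Zhang does not list (13) in his Theorem 3, but his proof assumes it when choosing the density $g_0$ in his (21).

**Theorem 2.** *Let $0<a<\theta^*\le\infty$ and $0\le m<\alpha$, and assume (13). Then, for some $\varepsilon>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\tilde g_n}\ \sup_{g\in\mathcal G}P_g\big\{|\tilde g_n-g^{(m)}(a)|>\varepsilon(\log n)^{m-\alpha}\big\}\ge\frac12.
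$$

*In particular, $\liminf_n(\log n)^{2(\alpha-m)}R_n>0$.*

Together with Corollary 1, this shows that $R_n\asymp(\log n)^{-2(\alpha-m)}$, and that (7) attains this rate, whenever $\theta^*<\infty$, (13) holds and (12) holds with $\beta=0$.

We construct two densities. Mix a density from (13) with a small proportion of a smooth density that has compact support in $(0,\theta^*)$ and is positive at $a$. For some $0<\varepsilon_0<1$, this gives

$$
g_0\in\mathcal G(M-\varepsilon_0,M_0-\varepsilon_0),\qquad g_0(a)>0.
$$

The power series $1/C(z)$ converges for $|z|<\theta^*$ and is nonzero at $a$. We can therefore fix $0<r<\min(1,a,\theta^*-a)/6$ such that $C$ is analytic on the closed complex disc $D=\{|z-a|\le6r\}$ and $g_0\ge g_0(a)/2$ on $[a-2r,a+2r]$. Then

$$
S=\sum_x\max_{z\in D}|f(x\mid z)|\le\frac{\max_D|C|}{C(a+6r)}<\infty. \tag{14}
$$

Fix a smooth function $\phi$ with compact support in $(-1/2,1/2)$, such that $\phi^{(m)}(0)>0$ and $\|\phi^{(j)}\|_\infty\le\varepsilon_0/2$ for $0\le j\le\alpha'+1$. For an integer $N\ge1$, put $b=r/N$ and $g_1=g_0+\psi$, where

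$$
\psi(\theta)=b^\alpha\sum_{l=-N}^Nw_l\,\phi\Big(\frac{\theta-a}b-l\Big),\qquad w_l=(-1)^l\binom{2N}{N+l}\Big/\binom{2N}N. \tag{15}
$$

The bumps in (15) have disjoint supports inside $[a-2r,a+2r]$. The weights satisfy $|w_l|\le w_0=1$ and $\sum_lw_l=0$.

**Lemma 1.** *If $\rho>0$ and $F$ is analytic on the closed disc $|z-a|\le2r+\rho$, then*

$$
\Big|\int F\psi\Big|\le\Big(\frac{2r}\rho\Big)^{2N}\max_{|z-a|\le2r+\rho}|F(z)|.
$$

The proof of the lemma follows that of the theorem.

**Proof of Theorem 2.** Take $N=\lceil\log n\rceil$.

*Step 1. The function $g_1$ belongs to $\mathcal G$ for large $n$.* Since the supports are disjoint,

$$
\|\psi^{(j)}\|_\infty\le\tfrac12\varepsilon_0b^{\alpha-j},\qquad 0\le j\le\alpha'+1.
$$

For $j\le\alpha'$ these bounds tend to 0, and $\int\psi=0$. So for large $n$, $g_1$ is a probability density satisfying the second condition in (2). The bounds for $j=\alpha'$ and $j=\alpha'+1$ give the first condition, because

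$$
|\psi^{(\alpha')}(\theta)-\psi^{(\alpha')}(a)|\le\varepsilon_0b^{\alpha''}\min\{1,|\theta-a|/b\}\le\varepsilon_0|\theta-a|^{\alpha''}.
$$

*Step 2. No estimator is accurate at both densities.* Only the central bump contributes at $a$, so

$$
\Delta_n=g_1^{(m)}(a)-g_0^{(m)}(a)=\phi^{(m)}(0)\,(r/N)^{\alpha-m}.
$$

On the other hand, Lemma 1 with $F=f(x\mid\cdot)$ and $\rho=4r$, together with (14), gives

$$
\tau_n=n\sum_x|f(x;g_1)-f(x;g_0)|\le nS4^{-N}\to0. \tag{16}
$$

The total variation distance between the two laws of $(X_1,\dots,X_n)$ is at most $\tau_n$. For any estimator, the events $V_i=\{|\tilde g_n-g_i^{(m)}(a)|>\Delta_n/3\}$, $i=0,1$, cover the sample space. Hence

$$
P_{g_0}(V_0)+P_{g_1}(V_1)\ge P_{g_0}(V_0)+P_{g_0}(V_1)-\tau_n\ge1-\tau_n.
$$

Since $\Delta_n\asymp(\log n)^{m-\alpha}$, the first assertion follows. The second follows from Markov's inequality. $\square$

**Proof of Lemma 1.** A change of variable in each term of (15) gives

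$$
\int F\psi=b^{\alpha+1}\int_{-1/2}^{1/2}\phi(u)\sum_lw_lF(a+bu+lb)\,du. \tag{17}
$$

Applying the identity $F(y+b/2)-F(y-b/2)=\int_{-b/2}^{b/2}F'(y+t)\,dt$ a total of $2N$ times, we get

$$
\binom{2N}N\sum_lw_lF(y+lb)=(-1)^N\int_{[-b/2,\,b/2]^{2N}}F^{(2N)}(y+t_1+\dots+t_{2N})\,dt.
$$

For $y=a+bu$ with $|u|\le1/2$, the argument of $F^{(2N)}$ stays within $2r$ of $a$. By Cauchy's inequality, the sum in (17) therefore has modulus at most

$$
b^{2N}\,\frac{(2N)!}{\rho^{2N}}\max_{|z-a|\le2r+\rho}|F(z)|.
$$

Finally, $b^{2N}(2N)!\le(2Nb)^{2N}=(2r)^{2N}$ and $b^{\alpha+1}\|\phi\|_1\le1$. $\square$

For the Poisson family, Zhang's upper and lower bounds differ by a power of $\log\log n$. A larger disc in Lemma 1 closes this gap, giving a pointwise counterpart of Hengartner's (1997) rate.

**Corollary 2.** *Let $f(x\mid\theta)=e^{-\theta}\theta^x/x!$. Under the assumptions of Theorem 2, its conclusions hold with $\log n/\log\log n$ in place of $\log n$. If also $\theta^*<\infty$, then*

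$$
R_n\asymp(\log n/\log\log n)^{-2(\alpha-m)},
$$

*and the estimator of Corollary 1 attains this rate.*

**Proof of Corollary 2.** Take $N=\lceil\log n/\log\log n\rceil$ and $\rho=N$. Each $f(x\mid\cdot)$ is entire, and $\sum_x\max_{|z|\le t}|f(x\mid z)|\le e^{2t}$. In place of (16), Lemma 1 gives

$$
\tau_n\le n\,(2r/N)^{2N}e^{2(a+2r+N)}=n^{-1+o(1)}.
$$

The rest of the proof of Theorem 2 is unchanged. The upper bound is Corollary 1 with $\beta=1$. $\square$
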